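# Spatially Adaptive Online Prediction at the Optimal Price per Piece in Near Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal on a $d$ dimensional lattice with $N$ sites is revealed one noisy entry at a time, in an order chosen by an adversary. Chatterjee and Goswami predict it in near linear time, paying for each rectangular piece a power of $\log N$ that grows with $d$. They also describe a tradeoff between this price and the running time. We show that in fixed dimension the optimal price can be had in near linear time. Given an upper bound $\lambda$ on the signal amplitude and the sub-Gaussian noise level, a randomized predictor with total running time $N(\log N)^{O(d)}$ satisfies, on every union of $k$ disjoint rectangles, an oracle inequality with leading constant one and remainder $O_d(\lambda^2k\log(eN/k))$. For Gaussian noise of level $\lambda$ and $k\ge 2d+1$, this is the minimax order even among batch estimators.

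The bound comes from a general theorem, which also covers arbitrary bounded data. If $M$ regions are each built from a few blocks of small overlap, their least squares experts can be aggregated over $T$ rounds in time nearly linear in $M+T$ instead of $MT$. For online linear regression with $p$ bounded features and bounded responses, we also obtain $O(p\log T)$ regret on every time interval against bounded comparators, deterministically and in $\mathrm{poly}(p,\log T)$ time per round.

## 1. Introduction

In this paper we study how much computation is needed for spatially adaptive prediction of piecewise regular functions. The standard method places an expert on each region in some family and aggregates the experts whose regions contain the current site. A large family gives good risk bounds, and a small one gives a fast algorithm.

Chatterjee and Goswami [5] use dyadic rectangles. Their algorithm runs in near linear time, but a general rectangle splits into about $(\log N)^d$ dyadic ones, and their risk bound carries this factor. In their Section 6.3 they observe that using all rectangles removes the factor at a cost of order $N^3$, and they suggest intermediate families as a compromise. This raises two questions.

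1. **Q1:** *Can an online predictor pay only the minimax price for each rectangular piece, on all subregions at once, and still run in near linear time?*

2. **Q2:** *Must an aggregation algorithm spend time on every expert that is awake?*

The questions are linked, because no choice of family is good on both counts. Suppose every initial segment of $[n]$ is a union of at most $c$ members of a family, and every site lies in at most $b$ members. Pair the members making up $[i-1]$ with the members containing $i$. The skew set-pair inequality [7] then gives $n\le\binom{b+c}{c}$. Thus a bounded number of pieces forces polynomially many awake experts.

We answer Q1 positively by answering Q2 negatively. Our algorithm has polynomially many awake experts in a typical round, but examines only polylogarithmically many per round on average.

### 1.1 Problem Setting

Let $L_{d,n}=[n]^d$ and $N=n^d$, where $d$ is fixed and $n\geq2$ is a power of two. The data are
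$$y=\theta^*+\sigma\epsilon, \tag{1}$$
where $\epsilon$ has independent entries with $\mathbb E e^{u\epsilon_x}\le e^{u^2/2}$ for all real $u$.

In round $t$ an adversary names a new site $\rho_t$, the learner announces $\hat\theta_{\rho_t}$, and $y_{\rho_t}$ is revealed. The order is *non-anticipating*: it may depend on past observations and predictions, but not on unrevealed noise. The learner knows a number $\lambda\ge\max(\sigma,\|\theta^*\|_\infty)$.

Real arithmetic, comparisons, exponentials and uniform random draws have unit cost. Constants $c,C$ are absolute unless they carry subscripts.

### 1.2 The Price per Piece

For $D\subset L_{d,n}$, let $\mathcal P_D$ be the set of all partitions of $D$ into axis aligned rectangles. For $P\in\mathcal P_D$, let $\Theta_P^{(m)}$ consist of the arrays on $D$ that are polynomials of degree at most $m$ on each member of $P$.

Following the notion of spatial adaptivity in [5], we seek one predictor such that
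$$\mathbb E\|\hat\theta_D-\theta^*_D\|^2\le\|\theta-\theta_D^*\|^2+|P|\cdot\text{price}$$
for all $D$, all $P\in\mathcal P_D$ and all $\theta\in\Theta_P^{(m)}$. When $\sigma$ and $\|\theta^*\|_\infty$ are of order one, the price stated in [5] for near linear time is of order $(\log N)^{d+2}$.

### 1.3 Summary of Our Results

1. We aggregate $M$ sleeping least squares experts over $T$ rounds with the usual logarithmic regret on every region, with high probability (Theorem 3.1). The total time is $M+T$ multiplied by a polynomial in logarithms, the number of features, and a *width* parameter of the family. The responses may be arbitrary bounded numbers plus sub-Gaussian noise.

2. In model (1) we obtain the price $C_d\lambda^2\log(eN/|P|)$ for constant pieces in near linear time (Theorem 4.1). A matching lower bound holds when $\sigma=\lambda$ and there are at least $2d+1$ pieces (Proposition 4.2). For polynomial pieces the price is $C_{d,m}\lambda^2\log N$, with no dependence on their coefficients (Theorem 4.3).

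3. For time intervals and bounded responses, the algorithm can be made deterministic, with worst case time per round polynomial in $\log T$ and the number of features (Theorem 5.1).

### 1.4 Closely Related Works

Sleeping experts are due to Freund, Schapire, Singer and Warmuth [8]. On the time axis the tradeoff in Q1 has a long history. For exp-concave losses, Hazan and Seshadhri [12] obtain regret $O(\log T)$ on every interval with $O(T)$ active experts, or $O(\log^2T)$ with $O(\log T)$ experts. György, Linder and Lugosi [11] interpolate between such guarantees, and reach the optimal order with a power of $T$ operations per round. Theorem 5.1 closes this gap for the squared loss. Noisy piecewise constant means observed in time order are studied in [9], and locally adaptive regression with experts on a tree in [14].

In the batch setting, the optimal regression tree of [4] has price $O(\sigma^2\log N)$. It takes superquadratic time and competes with hierarchical partitions. To our knowledge, a logarithmic price for all rectangular partitions in near linear time was not known for $d\ge2$, even with all the data available at once.

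Several of our tools are borrowed:

- The ridge potential is from Vovk [15] and Azoury and Warmuth [2].
- Mixing learning rates, with weights tilted by the rate, is from Squint and MetaGrad [13, 6].
- Predicting at a fixed point is in the spirit of defensive forecasting [16].
- Updates triggered by the growth of a determinant are from [1].
- Tightening an envelope during rejection sampling is from [10].
- The pruning rule behind Theorem 5.1 is a smooth histogram [3].

The new step is to add experts whose only purpose is computational. They force the weights of all other experts to rise slowly, so that outdated weights remain valid envelopes for exact sampling.

## 2. A Sampled Aggregation of Experts Algorithm

In this section and the next, $K$ is any finite set and there are $T$ rounds, with $T$ known.

**Protocol (A).** In round $t$ the learner sees a site $\rho_t\in K$ and a vector $\phi_t\in\mathbb R^p$ with $\|\phi_t\|\le1$. It predicts $\hat y_t\in[-1,1]$ and then sees $y_t=\mu_t+\xi_t$. The quantities $\rho_t$, $\phi_t$ and $\mu_t\in[-1,1]$ may depend on the past, but are fixed before the learner tosses its coins for round $t$. Given everything so far, including these coins, $\mathbb Ee^{u\xi_t}\le e^{u^2/2}$ for all $u$.

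Sites may repeat. Taking $\xi_t=0$ gives arbitrary bounded data. Model (1), divided by $\lambda$, is another special case.

Write $e_t=y_t-\hat y_t$ and $r_t(\beta)=\langle\beta,\phi_t\rangle-\hat y_t$. For a set $I$ of rounds, put
$$G_I(\beta)=2\sum_{t\in I}r_t(\beta)e_t,\qquad V_I(\beta)=\sum_{t\in I}r_t(\beta)^2 .$$
The regret on $I$ against $\beta$ is
$$\mathrm{Reg}_I(\beta)=\sum_{t\in I}\big[(y_t-\hat y_t)^2-(y_t-\langle\beta,\phi_t\rangle)^2\big]=G_I(\beta)-V_I(\beta).$$

An *expert* $j$ has a prior weight $\pi_j>0$, a scale $\tau_j\in[\tau_*,2]$ and a ridge parameter $\varepsilon_j>0$. Here $\tau_*\in(0,1]$ is fixed. Whether $j$ is awake is known before each prediction, and some expert is awake in every round.

Let $I$ be the set of completed rounds in which $j$ was awake. With $\alpha=1/200$, define
$$L_j=\max_\beta\Big\{\frac{G_I(\beta)}{\tau_j}-\frac{V_I(\beta)+\varepsilon_j\|\beta\|^2}{\tau_j^2}\Big\},\qquad w_j=\frac{\pi_j\,e^{\alpha L_j}}{\det(A_j/\varepsilon_j)}, \tag{2}$$
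where $A_j=\varepsilon_j\mathrm{Id}+\sum_{t\in I}\phi_t\phi_t^\top$. The forecast of $j$ in round $t$ is $f_j=\langle\beta_j,\phi_t\rangle$, where $\beta_j$ attains the maximum.

This is ridge regression on the responses $v_t=e_t+\hat y_t/\tau_j$. Indeed, with $\zeta=\sum_Iv_t\phi_t$,
$$L_j=\sum_Ie_t^2-\min_{b}\Big\{\sum_I(v_t-\langle b,\phi_t\rangle)^2+\varepsilon_j\|b\|^2\Big\}=\sum_I(e_t^2-v_t^2)+\zeta^\top A_j^{-1}\zeta, \tag{3}$$
and $\beta_j=\tau_jA_j^{-1}\zeta$. So $w_j$ and $f_j$ can be recovered at any time from a few sums over $I$. They need not be updated in every round.

Let $\mathrm{cl}_a$ denote clipping to $[-a,a]$, and set $B=\lceil2048\,\tau_*^{-2}\log(8T/\tau_*^2)\rceil$.

---

**Aggregation algorithm $\mathcal A$.** For $t=1,\dots,T$:

1. Let $Z=\sum_{j\text{ awake}}w_j/\tau_j$, and let $\nu_j=w_j/(\tau_jZ)$ for awake $j$.
2. Draw two independent samples of $B$ experts, i.i.d. from $\nu$. Let $\psi'$ and $\psi''$ be the averages over the two samples of the functions $\psi_j(x)=\mathrm{cl}_{4\tau_j}(f_j-x)$.
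3. Find $z\in[-1,1]$ with $z=\mathrm{cl}_1(z+\psi'(z))$.
4. Put $\hat f=z+\psi''(z)$. Predict the point $\hat y_t$ of $[-1,1]\cap[z-\tau_*,z+\tau_*]$ nearest to $\hat f$.

---

The point $z$ exists by continuity. Since $\psi'$ is piecewise linear, it can be found by sorting in $O(B\log B)$ operations.

Let $W_t$ be the total weight of all experts, awake or not, after round $t$.

**Proposition 2.1 (control of the total weight).** *Under Protocol (A), $(1+1/T)^{-t}W_t$ is a supermartingale. In particular,*
$$\mathbb EW_T\le eW_0,\qquad \mathbb P\big(\max_tW_t>\Lambda\big)\le eW_0/\Lambda\quad(\Lambda>0).$$

**Remark.** The two samples have different roles. The first fixes where forecasts are clipped. The second then estimates their mean without bias, so the sampling error enters only through its variance.

The proof uses a one step bound.

**Lemma 2.2.** *Let $j$ be awake, and suppose $|\hat y_t|\le1$ and $|\hat y_t-z|\le\tau_j$. Put $b_j=(z+\psi_j(z)-\hat y_t)/\tau_j$. The new weight $w_j^+$, averaged over $\xi_t$ only, satisfies*
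$$\mathbb E_\xi w_j^+\le w_j\Big(1+2\alpha b_j(\mu_t-\hat y_t)-\frac\alpha2b_j^2\Big).$$

*Proof.* Put
$$a=(f_j-\hat y_t)/\tau_j,\qquad \Delta=\mu_t-\hat y_t\in[-2,2],\qquad q=(1+\phi_t^\top A_j^{-1}\phi_t)^{-1}.$$
By the rank one update formulas, the minimum in (3) increases by $q(e_t-a)^2$ and $\det A_j$ is divided by $q$. Therefore
$$w_j^+/w_j=q\exp\big\{\alpha(1-q)e_t^2+\alpha q(2ae_t-a^2)\big\}.$$
Sub-Gaussianity gives
$$\mathbb E_\xi \exp(\alpha e_t^2)\le \frac{\exp(8\alpha)}{\sqrt{1-4\alpha}}\le1.1,\qquad \mathbb E_\xi \exp\{\alpha(2ae_t-a^2)\}\le \exp\{\alpha g(a)\},$$
where $g(a)=2a\Delta-(1-2\alpha)a^2$.

We have $|b_j|\le5$. Either $b_j=a$, or the two have the same sign and $3\le|b_j|\le|a|$. The concave function $g$ peaks inside $(-3,3)$, so $g(a)\le g(b_j)$ in both cases. Using $|g(b_j)|\le9|b_j|$ and $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$e^{\alpha g(a)}\le1+2\alpha b_j\Delta-\alpha(1-83\alpha)b_j^2\le\Psi,\qquad \Psi:=1+2\alpha b_j\Delta-\frac\alpha2b_j^2.$$
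Since $\Psi\ge1/2$, Hölder's inequality yields
$$\mathbb E_\xi w_j^+/w_j\le q\,(1.1)^{1-q}\Psi^q\le q\,(2.2)^{1-q}\Psi\le qe^{1-q}\Psi\le\Psi.\qquad\square$$

*Proof of Proposition 2.1.* Condition on the past and on $\rho_t,\phi_t,\mu_t$. Given $z$, let $\bar f$ and $\varsigma^2$ be the mean and variance of $z+\psi_j(z)$ under $\nu$. Summing Lemma 2.2 over the awake experts and using $\tau_j\le2$,
$$\mathbb E_\xi W_t-W_{t-1}\le\alpha Z\big[2(\bar f-\hat y_t)(\mu_t-\hat y_t)-\varsigma^2/4\big]. \tag{4}$$
We split $\bar f-\hat y_t$ as $(\bar f-\hat f)+(\hat f-\hat y_t)$.

Given the first sample, $\hat f$ has mean $\bar f$ and variance $\varsigma^2/B$, and $\hat y_t$ is a 1-Lipschitz function of $\hat f$. So the conditional mean of $(\bar f-\hat f)(\mu_t-\hat y_t)$ is $\mathrm{Cov}(\hat f,\hat y_t)\le\varsigma^2/B$. As $B\ge8$, the last term of (4) absorbs this part.

For the other part, let $E$ be the event that $\sup_{[-1,1]}|\psi''-\psi'|\le\tau_*$. On $E$ we have $|\mathrm{cl}_1(\hat f)-z|\le\tau_*$. Hence $\hat y_t=\mathrm{cl}_1(\hat f)$ and $(\hat f-\hat y_t)(\mu_t-\hat y_t)\le0$. Off $E$ this product is at most 16.

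The function $\psi''-\psi'$ is 1-Lipschitz, and at each point it is an average of $B$ independent centred variables bounded by 16. Hoeffding's inequality on a grid of mesh $\tau_*$ gives
$$\mathbb P(E^c)\le(8/\tau_*)\exp(-B\tau_*^2/2048)\le\tau_*/T.$$
Since $Z\le W_{t-1}/\tau_*$, the expected increase of the total weight is at most $32\alpha W_{t-1}/T\le W_{t-1}/T$. The tail bound is Ville's inequality. $\square$

## 3. A General Simultaneous Regret Bound in Additive Time

Let $\mathcal S$ be a family of $M$ subsets of $K$, called *regions*, which cover $K$. We say that $\mathcal S$ has *width $s$* if it comes with a family of subsets, called *blocks*, such that:

- each region is given as a disjoint union of at most $s$ blocks;
- each site lies in at most $s$ blocks, and these can be listed in $O(s)$ operations.

Unused blocks are discarded, so there are at most $sM$ blocks. For a region $R$, let $\mathrm{Reg}_R$ be the regret on the rounds with $\rho_t\in R$, and let $n_R$ be the number of these rounds.

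**Theorem 3.1 (aggregation in additive time).** *Let $\mathcal S$ have width $s$, let $\pi_R>0$ satisfy $\sum_R\pi_R\le1$, and let $\varepsilon,\delta\in(0,1]$. Put $X=2psMT/(\varepsilon\delta)$. There is a randomized predictor that always uses at most*
$$C\,(M+T)\,s^4(p\log X)^7$$
*operations in total and has the following property under Protocol (A). With probability at least $1-\delta$, for all $k$, all distinct $R_1,\dots,R_k\in\mathcal S$ and all $\beta_1,\dots,\beta_k\in\mathbb R^p$,*
$$\sum_{i=1}^k\mathrm{Reg}_{R_i}(\beta_i)\le\sum_{i=1}^k\Big[\varepsilon\|\beta_i\|^2+200\log\frac{12}{\delta k\pi_{R_i}}+200\,p\log\Big(1+\frac{n_{R_i}}\varepsilon\Big)\Big]. \tag{5}$$

We comment on the theorem before proving it.

- The width appears only in the running time. Placing experts on the blocks, as in [5], multiplies the regret bound by $s$.
- Updating every awake region would take $\sum_Rn_R$ steps, which can be of order $MT$.
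- The difficulty is that a weight could rise and fall many times, so that an old value says little about the present one. Falls turn out to be harmless for rejection sampling. Rises will be controlled by auxiliary experts with a very small scale.

*Proof of Theorem 3.1.*

**Step 1: the experts.** Set
$$\ell=1+\lceil\log_2T\rceil,\qquad\omega=2s\ell,\qquad\Lambda=12/\delta,\qquad\pi_0=\frac1{8sMT},$$
$$\Gamma=C_0\,p\log X,\qquad\tau_*=\frac1{\omega\Gamma},\qquad\gamma=\tau_*^2,\qquad\varepsilon'=\frac{\gamma\varepsilon}\omega.$$
Choose the absolute constant $C_0$ so large that $\Gamma\ge2$ and
$$\alpha\Gamma\ge\log(\Lambda M/\pi_0)+p\log(1+T/\varepsilon'). \tag{6}$$
This is possible because the right side is at most $Cp(\log X+\log C_0)$.

We run $\mathcal A$ with two kinds of experts.

- Each region $R$ is an expert, awake when $\rho_t\in R$. It has prior $\pi_R$, scale 1 and ridge parameter $\varepsilon$.
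- For each block $Q$, each dyadic interval $J\subset[1,2^{\ell-1}]$ and each $\tau\in\{\tau_*,2\}$ there is a *monitor*, awake when $\rho_t\in Q$ and $t\in J$. It has prior $\pi_0$, scale $\tau$ and ridge parameter $\varepsilon'$.

There are at most $8sMT$ monitors, so $W_0\le2$. At most $\omega$ of them are awake in any round.

**Step 2: the regret of $\mathcal A$.** By (2), $\mathrm{Reg}_R(\beta)\le L_R+\varepsilon\|\beta\|^2$. Also $\det(A_R/\varepsilon)\le(1+n_R/\varepsilon)^p$, and by concavity $\sum_i\log w_{R_i}\le k\log(W_T/k)$. Hence, on every outcome,
$$\sum_i\mathrm{Reg}_{R_i}(\beta_i)\le\sum_i\Big[\varepsilon\|\beta_i\|^2+200\log\frac{W_T}{k\pi_{R_i}}+200\,p\log\Big(1+\frac{n_{R_i}}\varepsilon\Big)\Big]. \tag{7}$$

Call a time $t$ *regular* if $W_0,\dots,W_t\le\Lambda$. By Proposition 2.1, $T$ is regular with probability at least $1-\delta/2$, and then (7) implies (5). It remains to draw the samples quickly.

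**Step 3: what the monitors enforce.** At a regular time $t$, every monitor has $L_j\le\Gamma$, by (6).

Let $I$ be the set of rounds in a subinterval of $[1,t]$ whose sites lie in a region $R$. The subinterval splits into at most $2\ell$ dyadic intervals, and $R$ splits into at most $s$ blocks. Summing (2) over the corresponding monitors, of which there are at most $\omega$ at each scale, gives
$$G_I(\beta)\le\frac{V_I(\beta)+\gamma\varepsilon\|\beta\|^2}{\tau}+\omega\tau\Gamma\qquad\text{for all }\beta\text{ and }\tau\in\{\tau_*,2\}. \tag{8}$$

**Step 4: weights rise slowly.** Let $\chi_t=(\phi_t,\hat y_t)\in\mathbb R^{p+1}$. For each block maintain
$$H_Q(t)=\varepsilon'\,\mathrm{Id}+\sum_{t'\le t:\ \rho_{t'}\in Q}\chi_{t'}\chi_{t'}^\top.$$
Say that $Q$ *fires* at the end of round $t$ if $\det H_Q(t)$ exceeds $1+\gamma$ times its value at the previous firing, or at time 0 if there was none. Since $\|\chi_t\|^2\le2$, the number of firings of a block is at most
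$$\frac{(p+1)\log(1+2T/\varepsilon')}{\log(1+\gamma)}\le\frac{C\,\Gamma}\gamma. \tag{9}$$

**Claim.** *Let $t$ be regular and $t_0\le t$. If no block of $R$ fires in the rounds $t_0+1,\dots,t$, then*
$$w_R(t)\le\bar w_R(t_0),\qquad\text{where }\bar w_R=\max\{2w_R,\ \pi_0/M\}.$$

If $L_R(t)<-\Gamma$, then $w_R(t)\le e^{-\alpha\Gamma}\le\pi_0/M$ by (6). So assume $L_R(t)\ge-\Gamma$. Let $\beta$ attain $L_R(t)$, let $I$ be the rounds up to $t$ with sites in $R$, and put $U=V_I(\beta)+\varepsilon\|\beta\|^2$. By (8) with $\tau=2$,
$$-\Gamma\le L_R(t)=G_I(\beta)-U\le2\omega\Gamma-U/2.$$
Thus $U\le6\omega\Gamma=6/\tau_*$.

We now use an elementary fact about positive definite matrices:
$$H\preceq H'\ \text{ and }\ \det H'\le(1+\gamma)\det H\quad\Longrightarrow\quad H'-H\preceq\gamma H. \tag{10}$$
It holds because the eigenvalues of $H^{-1}H'$ are at least 1 and their product is at most $1+\gamma$.

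As no block $Q$ of $R$ has fired after $t_0$, (10) applies to $H_Q(t_0)$ and $H_Q(t)$. Evaluate the resulting quadratic forms at $(\beta,-1)$ and sum over these blocks. With $I'=I\cap(t_0,t]$, we get $V_{I'}(\beta)\le\gamma(U+1)$. Then (8) with $\tau=\tau_*$ gives
$$G_{I'}(\beta)\le\tau_*(2U+1)+1\le14.$$
Using the same $\beta$ as a candidate at time $t_0$ shows that $L_R(t)\le L_R(t_0)+14$. The determinant in (2) never decreases, and $e^{14\alpha}<2$. This proves the claim.

**Step 5: exact sampling.** For each block we keep the sums needed in (3) for scale 1. From these, the current $w_R$ and $f_R$ of any one region can be computed in $O(sp^2+p^3)$ operations. Monitors are created when first needed, and the awake ones are updated directly.

Each region stores an *envelope* $u_R$. To *refresh* $R$ is to set $u_R$ equal to the current value of $\bar w_R$. We refresh $R$ at time 0 and whenever one of its blocks fires. By the claim, $w_R\le u_R$ at all regular times. This remains true if $R$ is also refreshed at other moments.

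For each block, keep a binary tree of partial sums of $u_R$ over the regions that use it. Every region containing $\rho_t$ appears in exactly one of the trees of the blocks containing $\rho_t$. So we can draw such a region with probability proportional to $u_R$ in $O(s+\log M)$ operations. A refresh changes at most $s$ trees.

To draw from $\nu$, repeat the following *trial* until an expert is accepted.

- Propose an awake expert, giving mass $w_j/\tau_j$ to each monitor and mass $u_R$ to each region.
- Accept a monitor at once. For a region, compute $w_R$ and accept with probability $\min(1,w_R/u_R)$.
- If a region was proposed and $u_R\ge2\bar w_R$, refresh it. Call such a trial a *lowering*.

Suppose the preceding time is regular. Whatever the current envelopes are, a trial accepts $j$ with probability proportional to $w_j/\tau_j$. The accepted experts are therefore i.i.d. with law exactly $\nu$.

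**Step 6: the cost.** We count operations while times are regular. Envelopes lie in $[\pi_0/M,2\Lambda]$, and a lowering at least halves one. So a region is lowered at most $C\Gamma$ times before, between or after the firings of its blocks. By (9), there are at most $CMs\Gamma^2/\gamma$ refreshes and lowerings in all.

Now consider the other trials. The monitors with $J=\{t\}$ still have their initial weight in round $t$, so $Z\ge\pi_0$. The awake regions whose proposal would not be a lowering have total mass at most
$$\sum_{R\ni\rho_t}\big(4w_R+2\pi_0/M\big)\le6Z,$$
whereas the accepted mass is $Z$. Hence a trial that is not a rejected lowering is an acceptance with conditional probability at least $1/7$. By a union bound, with probability at least $1-\delta/2$ none of the $2BT$ draws needs more than $C\log(2BT/\delta)$ such trials.

A trial or a refresh costs at most $Csp^3\log X$ operations. Also
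$$\gamma^{-1}\le Cs^2p^2(\log X)^4,\qquad B\le C\gamma^{-1}\log X.$$
The total is therefore at most $C(M+T)s^4(p\log X)^7$.

The actual predictor uses the sampler of Step 5. If it ever exhausts this budget, it predicts 0 from then on. Compare it with the process that has no budget and switches to direct sampling from $\nu$ after the first irregular time. That process is an instance of $\mathcal A$. With probability at least $1-\delta$, time $T$ is regular and the bound on trials holds. On that event the two make identical predictions and (5) holds. $\square$

The proofs of the results in the next two sections are in the Appendix.

## 4. Online Aggregation over Anchored Rectangles

Call an interval of $[n]$ *anchored* if it is an initial or final segment of a dyadic interval. Call a rectangle anchored if it is a product of anchored intervals. Every rectangle splits into at most $2^d$ anchored ones, and there are at most $N(\log_22n)^d$ of them in total.

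A typical site lies in polynomially many anchored rectangles, so the usual implementation of this family is slow. However, the family has polylogarithmic width, with the dyadic rectangles as blocks, and Theorem 3.1 applies.

### 4.1 Result for Piecewise Constant Functions in General Dimensions

**Theorem 4.1 (optimal price in near linear time).** *Assume model (1) and let $\lambda\ge\max(\sigma,\|\theta^*\|_\infty)$ be known. There is a randomized online predictor, using at most $C_dN(\log N)^{5d+7}$ operations in total, such that for every non-anticipating order and every nonempty $D\subset L_{d,n}$,*
$$\mathbb E\|\hat\theta_D-\theta_D^*\|^2\le\inf_{P\in\mathcal P_D,\ \theta\in\Theta_P^{(0)}}\Big\{\|\theta-\theta^*_D\|^2+C\,d\,2^d\lambda^2\,|P|\log\frac{eN}{|P|}\Big\}.$$

The remainder has the right order. Lower bounds of this kind are standard (see [4]). We include a version that respects the bound on the amplitude.

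**Proposition 4.2.** *Let the noise be Gaussian with $\sigma=\lambda$, and let $N\ge256$ and $2d+1\le k\le N$. For every estimator, even one that sees all of $y$, there is a signal $\theta^*$ with $\|\theta^*\|_\infty\le\lambda$, constant on each piece of a partition into at most $k$ rectangles, such that*
$$\mathbb E\|\hat\theta-\theta^*\|^2\ge c_d\,\lambda^2k\log(eN/k).$$

In this regime, requiring the estimator to be online, spatially adaptive and near linear time costs only a factor depending on $d$ in the risk.

### 4.2 Result for Piecewise Polynomial Functions and Arbitrary Data

**Theorem 4.3.** *Fix $m\ge0$ and $\lambda>0$. There is a randomized online predictor, using at most $C_{d,m}N(\log N)^{5d+7}$ operations in total, with the following properties.*

*(a) In model (1) with $\max(\sigma,\|\theta^*\|_\infty)\le\lambda$, for every non-anticipating order and every nonempty $D$,*
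$$\mathbb E\|\hat\theta_D-\theta_D^*\|^2\le\inf_{P\in\mathcal P_D,\ \theta\in\Theta_P^{(m)}}\big\{\|\theta-\theta^*_D\|^2+C_{d,m}\lambda^2|P|\log N\big\}.$$

*(b) Suppose instead that an adversary chooses each new site and its response in $[-\lambda,\lambda]$, knowing the past but not the current coins. With probability at least $1-1/N$, for all rectangles $R$ and all polynomials $f$ of degree at most $m$,*
$$\sum_{x\in R}(y_x-\hat\theta_x)^2\le\sum_{x\in R}(y_x-f(x))^2+C_{d,m}\lambda^2\log N.$$

**Remark.** The corresponding bound in [5] depends on the largest coefficient of the polynomial pieces. Here a very small ridge parameter removes that dependence.

## 5. Online Linear Regression over Time Intervals

When the regions are intervals of time, sampling is unnecessary. The monitors allow us to discard almost all starting times.

**Theorem 5.1.** *Let $T$ be known. There is a deterministic predictor, with memory and worst case time per round bounded by a polynomial in $p$ and $\log 2T$, such that for all sequences with $\|\phi_t\|\le1$ and $|y_t|\le1$,*
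$$\mathrm{Reg}_{[a,b]}(\beta)\le\|\beta\|^2+Cp\log2T\qquad\text{for all }1\le a\le b\le T,\ \beta\in\mathbb R^p.$$

This has the order of the standard bound [2, 15] for a single interval of length $T$ that is known in advance. The schemes in [11, 12] discard experts on a fixed schedule. Here the schedule depends on the features and on the learner's own past predictions.

## 6. Discussion

### 6.1 The Computation Risk Tradeoff

For $k$ constant pieces, with $d$ fixed and $\sigma$ and $\|\theta^*\|_\infty$ of order one, the online guarantees compare as follows.

| Experts | Total time | Remainder |
|---|---|---|
| Dyadic rectangles [5] | $N(\log N)^d$ | $k(\log N)^{d+2}$ |
| All rectangles [5, Section 6.3] | $N^3$ | $k(\log N)^2$ |
| Anchored rectangles, Theorem 4.1 | $N(\log N)^{5d+7}$ | $k\log(eN/k)$ |

Our constants and the logarithmic factors in the running time are large. The results concern orders of growth, and we make no claim about speed at practical sample sizes.

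### 6.2 Open Problems

1. The time bounds in Section 4 are totals over the whole lattice. For $T$ scattered design points in dimension $d\ge2$, the enclosing lattice can have $T^d$ sites. We do not know whether a logarithmic price is then attainable in time $T\,\mathrm{polylog}\,T$.

2. Theorem 3.1 uses randomization, and the response may not depend on the current coins. Is there a deterministic version?

3. As in [5], the algorithm needs $\lambda$. Choosing it from the data while keeping both the optimal price and near linear time is not addressed here.

## 7. Appendix

### 7.1 Anchored Rectangles

An interval with at least two points meets both halves of the smallest dyadic interval containing it. It is therefore a final segment of one half followed by an initial segment of the other. Taking products, every rectangle is a disjoint union of at most $2^d$ anchored rectangles.

For $j\ge1$, an anchored interval with length in $(2^{j-1},2^j]$ is an initial or final segment of a dyadic interval of length $2^j$. There are at most $n$ such intervals, and there are $n$ singletons. So there are at most $n\log_22n$ anchored intervals, and the sum of their reciprocal lengths is at most $3n$. The weights
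$$\pi_R=\frac1{3^dN|R|}$$
on anchored rectangles thus sum to at most one.

By binary expansion, an anchored interval is a disjoint union of at most $\log_22n$ dyadic intervals. Each point lies in $\log_22n$ dyadic intervals. Hence the anchored rectangles have width $s=(\log_22n)^d$, and $M\le Ns$.

We apply Theorem 3.1 with $T=N$, $\delta=1/N$, a fixed $p$, and $1/\varepsilon$ a fixed power of $N$. This gives the running times stated in Section 4. In the next three proofs we rescale so that $\lambda=1$.

### 7.2 Proof of Theorem 4.1

Take $p=1$, $\phi_t=1$ and $\varepsilon=1$. Fix $D$ and $P\in\mathcal P_D$. The best $\theta\in\Theta^{(0)}_P$ averages $\theta^*$ over each piece, so its values lie in $[-1,1]$. Refine $P$ into anchored rectangles $R_1,\dots,R_k$, with $|P|\le k\le2^d|P|$. Let $\beta_i$ be the value of $\theta$ on $R_i$.

First consider the instance of $\mathcal A$ from Section 3. The noise in each round has conditional mean zero, so
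$$\mathbb E\sum_i\mathrm{Reg}_{R_i}(\beta_i)=\mathbb E\|\hat\theta_D-\theta_D^*\|^2-\|\theta-\theta^*_D\|^2. \tag{11}$$
Proposition 2.1 and Jensen's inequality give $\mathbb E\log W_T\le\log2e$. By concavity, $\sum_i\log|R_i|\le k\log(N/k)$. So (7) bounds (11) by
$$k+200\sum_i\Big[\log\frac{2e\,3^dN|R_i|}{k}+\log(2|R_i|)\Big]\le Cdk\log\frac{eN}k\le Cd2^d|P|\log\frac{eN}{|P|}.$$

The actual predictor differs from this instance with probability at most $1/N$, and its total squared error never exceeds $4N$. This adds at most 4 to the risk. $\square$

### 7.3 Proof of Proposition 4.2

Let $q$ be the largest power of two not exceeding $\min\{k/(2d+1),\,N/256\}$. Divide the lattice into $q$ congruent rectangles, called cells, of volume $v=N/q\ge256$. Let $h$ be a power of two in $(\frac14\log v,\frac12\log v]$, and divide each cell into $v/h$ rectangles of volume $h$.

Independently in each cell, choose one of these small rectangles uniformly at random. Set $\theta^*=1$ on it and $\theta^*=0$ on the rest of the cell. This signal has at most $(2d+1)q\le k$ rectangular pieces.

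Fix a cell. Each alternative is at Kullback–Leibler divergence $h/2$ from the zero signal, and the other cells carry no information about the choice. Since $\log(v/h)\ge\frac34\log v$, Fano's inequality shows that any guess of the chosen rectangle is wrong with probability at least
$$1-\frac{h/2+\log2}{\log(v/h)}\ge1-\frac{1/4+1/8}{3/4}=\frac12.$$
Distinct alternatives are at squared distance $2h$. The Bayes risk on the cell is therefore at least $h/4\ge(\log v)/16$.

Sum over the cells, and use $q\ge c_dk$ and $\log v\ge\frac12\log(eN/k)$. $\square$

### 7.4 Proof of Theorem 4.3

Let $p=\binom{m+d}d$. Let $\phi_t$ list the monomials of degree at most $m$ in $\rho_t/n$, divided by $\sqrt p$. Take $\varepsilon=N^{-(2m+1)}$.

In both parts it suffices to compare, on a rectangle $R=\prod_i[a_i,b_i]$, with the least squares polynomial $f$ of an array bounded by one. That array is $\theta^*$ in (a) and $y$ in (b). Projection does not increase the Euclidean norm, so $\max_R|f|\le\sqrt N$.

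Newton's forward difference formula reads
$$f(x)=\sum_{|\mathbf j|\le m}\Delta^{\mathbf j}f(a)\prod_i\binom{x_i-a_i}{j_i}.$$
Terms with some $j_i>b_i-a_i$ vanish on $R$ and can be dropped. The remaining differences use only values on $R$, so they are at most $2^m\sqrt N$ in absolute value. Each product of binomials is a polynomial in $x/n$ with coefficients bounded by $C_{d,m}n^m$. Hence $f$ is represented on $R$ by a vector $\beta$ with $\varepsilon\|\beta\|^2\le C_{d,m}$.

Now split each rectangle into at most $2^d$ anchored ones. Part (b) follows from (5). Part (a) follows from (7) and (11) as in Section 7.2, since each anchored piece contributes at most $C_{d,m}\log N$ in expectation. $\square$

### 7.5 Proof of Theorem 5.1

Use the constants of Section 3 with $s=1$, $M=T$ and $\varepsilon=\delta=1$. There is a single block containing every site, with its monitors. In place of the regions, each starting time $a$ has an expert with prior $1/T$, scale 2 and ridge parameter 1. It is awake from round $a$ until it is discarded.

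Without sampling, predict a solution $\hat y_t=z\in[-1,1]$ of
$$z=\mathrm{cl}_1\Big(z+\sum_j\nu_j\psi_j(z)\Big).$$
In the notation of (4), $\hat y_t=\mathrm{cl}_1(\bar f)$, so $(\bar f-\hat y_t)(y-\hat y_t)\le0$ for every $y\in[-1,1]$. Lemma 2.2 with $\xi_t=0$ then shows that $W_t\le W_0\le2$ for every sequence. In particular, (8) always holds.

Put $H[a,t]=\varepsilon'\mathrm{Id}+\sum_{t'=a}^t\chi_{t'}\chi_{t'}^\top$. After round $t$, as long as three consecutive retained starting times $a^-<a^\circ<a^+$ satisfy
$$\det H[a^-,t]\le(1+\gamma)\det H[a^+,t],$$
discard $a^\circ$. The times $1$ and $t$ are retained. As in (9), at most $C\Gamma/\gamma$ starting times survive. Together with the at most $2\ell$ awake monitors, this gives the bounds on time and memory.

Fix $a\le b$ and $\beta$. Let $a^+$ be the first starting time in $[a,b]$ that is retained after round $b$, and put $U=V_{[a^+,b]}(\beta)+\|\beta\|^2$. The expert started at $a^+$ has weight at most 2, so (2) gives
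$$G_{[a^+,b]}(\beta)\le U/2+400\big[\log2T+p\log(1+T)\big].$$

Suppose $a^+>a$, and let $a^-<a$ be the preceding retained time. The two became neighbours through a deletion after some round $t\le b$. By (10),
$$\sum_{a^-\le t'<a^+}\chi_{t'}\chi_{t'}^\top\preceq\gamma H[a^+,t]\preceq\gamma H[a^+,b].$$
Evaluating at $(\beta,-1)$ gives $V_{[a,a^+)}(\beta)\le\gamma(U+1)$. By (8) with $\tau=\tau_*\le1/4$,
$$G_{[a,a^+)}(\beta)\le\tau_*(2U+1)+1\le U/2+2.$$
This bound is trivial when $a^+=a$.

Adding the two bounds and subtracting $V_{[a,b]}(\beta)\ge U-\|\beta\|^2$ gives $\mathrm{Reg}_{[a,b]}(\beta)\le\|\beta\|^2+Cp\log2T$. $\square$
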